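\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\def\I{{\mathbb I}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\e{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{What does the $k$-NN rule lose under a Borel dimensionality reduction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov has observed that the $k$-NN rule remains universally consistent when a $d$-dimensional domain is carried into $\R^m$, $m<d$, by a Borel isomorphism. He suggested that the dimension might be cut in this way at no cost, and called for a theory of capacity for families of such reductions. We determine the cost up to logarithmic factors. For twice differentiable problems on the cube, with $k$ specified up to a factor of two, the best of all Borel reductions gives excess classification error $n^{-4/(4+2d-m)}$, in place of the classical $n^{-4/(4+d)}$. If the reduction is selected, with the help of the labels, from a family of $e^H$ candidates, the best error in estimating the regression function is $(nH^{1-m/d})^{-2/(4+2d-m)}$. Thus removing even one dimension destroys the optimal rate, unless the family is almost rich enough to encode the answer. This is an invariance of dimension theorem for learning, and it assumes no regularity of the reduction. The main step bounds the size of the set of barycentres of neighbourhoods, by means of the upper bound theorem for polytopes.
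\end{abstract}

\end{frontmatter}

\section{Introduction}

The standard model of statistical learning uses only the Borel structure of the domain, and this structure is the same in all Euclidean spaces. Pestov \cite{pestov} drew a striking conclusion. Take any Borel injection $\phi\colon\R^d\to\R^m$, for instance the interlacing of binary digits, and run the $k$-NN classifier on the images of the datapoints. By Stone's theorem \cite{stone77}, the resulting rule is universally consistent, even when $m=1$.

Does the dimension then matter at all? The article \cite{pestov} closes with three proposals. The first is that one may hope to divide a high dimension by a given factor while keeping the performance. The second is to develop a theory of capacity for families of Borel reductions, so that a good reduction could be selected from the data. The third is to understand what dimension means in statistical learning. There is a precedent in topology, where Cantor's bijection between the interval and the square was followed by Brouwer's theorem on the invariance of dimension.

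Much has since been learned about consistency. There are universally consistent rules in all separable metric spaces \cite{HKSW,GW}, and the complete separable spaces in which the $k$-NN rule itself is universally consistent have been characterized \cite{CKP,pestov3}. Borel reductions were tested experimentally in \cite{hatko}, and $k$-NN classification along space-filling curves goes back at least to \cite{SK}. The results on rates that we know of are positive ones. For regression functions that are at most Lipschitz, the $k$-NN rule adapts to the intrinsic dimension \cite{kpotufe}, and on manifolds it tolerates random projections \cite{RB}. The Hilbert curve turns a Lipschitz function on the cube into a H\"older function of exponent $1/d$ on the interval, and so preserves the optimal rate $n^{-1/(2+d)}$. We are not aware of an earlier result showing that every Borel reduction must lose something.

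The loss appears in the classical setting of two derivatives. Here the $k$-NN rule in dimension $d$ estimates the regression function with error of order $n^{-2/(4+d)}$, which no method can improve \cite{stone82}. If the decision boundary is non-degenerate, its excess classification error is of order $n^{-4/(4+d)}$ \cite{HPS,samworth}. Our main results (Theorems \ref{t:main} and \ref{t:class}) say that after the best possible Borel reduction to $\R^m$, the number $d$ in both exponents is replaced by
\[d+(d-m).\]
Every dimension that has been removed is counted twice. In particular, the exponent determines $m$, so that Euclidean spaces of different dimensions can be told apart by what the $k$-NN rule achieves in them. Theorem \ref{t:main} also gives the exact exponent by which a search among many reductions makes up for the missing dimensions.

The reason is geometric. Suppose the neighbours of a query lie at a distance of order $h$ from it. In order for the bias to be of order $h^2$, their barycentre has to be within $h^2$ of the query. A query described by $m$ coordinates should only be able to steer this barycentre in $m$ directions. The best neighbourhood is then a slab of width $h$ in $m$ directions and of width $h^2$ in the remaining ones.

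It is not clear, however, what a ``direction'' is when $\phi$ may be discontinuous everywhere and the image measure may be singular. Besides, a few distant neighbours can move the barycentre a long way. The core of the paper is Theorem \ref{t:bary}, which says that the barycentres of the ranges cut out by halfspaces in $\R^m$ form a set of dimension at most $m$, as soon as the second moments of the ranges are bounded. A bound on the second moment is precisely what two derivatives provide.

We recall the model in Section \ref{s:model} and state the results in Section \ref{s:results}. Sections \ref{s:bary}--\ref{s:lower} contain the lower bounds, and Section \ref{s:upper} the matching construction. In Section \ref{s:high} we let $d\to\infty$, and note that a Borel reduction can create the curse of dimensionality in a problem that was free from it.

\section{The $k$-NN rule after a Borel reduction\label{s:model}}

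The domain is the cube $\I^d=[0,1]^d$ with the Lebesgue measure $\mu$. The sample consists of i.i.d. pairs $(X_i,Y_i)$, $i=1,\ldots,n$, where $X_i$ follows $\mu$ and $Y_i\in\{0,1\}$. The {\em regression function} is $\eta(x)=P(Y=1\mid X=x)$. We denote by $\F$ the class of all $C^2$ functions $\eta\colon\I^d\to[0,1]$ whose gradient and Hessian have norm at most one at every point.

A {\em reduction to dimension $m$} is a Borel injection $\phi\colon\I^d\to\R^m$. It is automatically a Borel isomorphism onto its image (\cite{kechris}, Corollary 15.2). Given a query $x$, order the datapoints by the Euclidean distance $|\phi(X_i)-\phi(x)|$, resolving ties in favour of the smaller index. Let $N_k(x)$ be the set of the first $k$ indices. The $k$-NN estimate is
\[\hat\eta_{\phi,k}(x)=\frac1k\sum_{i\in N_k(x)}Y_i.\]
The $k$-NN classifier returns the label $1$ if $\hat\eta_{\phi,k}(x)\geq1/2$, and $0$ otherwise. The {\em excess error} of a classifier is its misclassification error minus the Bayes error. It equals the integral of $|2\eta-1|$ over the set where the classifier disagrees with the Bayes classifier.

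The letters $c,C$ denote positive constants which may change from line to line. They depend only on the dimensions and on the fixed parameters called $\gamma,a,\theta$ below. They never depend on $\phi$. Logarithms are natural unless indicated.

We will use McDiarmid's inequality \cite{mcdiarmid}. Let $F$ be a function of independent random variables which changes by at most $c_i$ when the $i$-th variable is changed. Then each of the events $\pm(F-\E F)\geq t$ has probability at most $\exp(-2t^2/\sum c_i^2)$. We also need an estimate in the opposite direction.

\begin{lemma}\label{l:noise}
Let $Z$ be the centred average of $k$ independent Bernoulli variables with parameters in $[1/4,3/4]$. Then $\E|t+Z|\geq(|t|+k^{-1/2})/12$ for every $t\in\R$, and each of the events $\pm Z>1/(16\sqrt k)$ has probability at least $1/48$.
\end{lemma}

\begin{proof}
The variance $\sigma^2$ of $Z$ is at least $3/(16k)$. Each summand has kurtosis at most $7/3$, so $\E Z^4\leq3\sigma^4$. By H\"older's inequality, $\E|Z|\geq\sigma/\sqrt3\geq1/(4\sqrt k)$. The first claim follows because $\E|t+Z|\geq\max\{|t|,\E|Z|-|t|\}$. The second is the Paley--Zygmund inequality for the positive and negative parts of $Z$, which both have mean $\E|Z|/2$. \qed
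\end{proof}

\section{The price of a reduction\label{s:results}}

\subsection{Definitions and statement of results}

In asymptotic theory the number of neighbours is normally prescribed up to a constant factor. Accordingly, a {\em candidate} is a pair $(\phi,K)$, where $\phi$ is a reduction to dimension $m$ and $K$ is an integer, $1\leq K\leq n/2$. Its {\em loss} is the random variable
\[L(\phi,K)=\frac1K\sum_{k=K}^{2K-1}\int|\hat\eta_{\phi,k}-\eta|\,d\mu.\]
The case of a single value of $k$ is treated in Theorem \ref{t:single}.

A family $\Phi$ of candidates has {\em capacity} at most $H$ if $|\Phi|\leq e^H$. The family may depend on $n$, but it is fixed before the sample is drawn. Put
\[R_n(m,H)=\inf_{|\Phi|\leq e^H}\ \sup_{\eta\in\F}\ \E\min_{(\phi,K)\in\Phi}L(\phi,K).\]
The minimum is taken with full knowledge of the labelled sample and of $\eta$. A lower bound on $R_n$ therefore applies to every method of selecting a candidate.

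\begin{theorem}\label{t:main}
Let $1\leq m\leq d$ and $0<\gamma<d/(d+4)$. For all sufficiently large $n$ and all $1\leq H\leq n^\gamma$,
\[\frac{c\,\e}{(\log n)^4}\leq R_n(m,H)\leq C\e,\qquad\mbox{where }\ \e=\left(nH^{1-m/d}\right)^{-\frac2{4+2d-m}}.\]
For $H=1$, the upper bound is attained by a single candidate.
\end{theorem}

For classification we make the usual assumption that the decision boundary is non-degenerate. Let $\F_a$ consist of those $\eta\in\F$ for which $|\eta-1/2|+|\nabla\eta|\geq a$ everywhere, and $|\eta-1/2|\geq a$ on the boundary of the cube. Let ${\mathcal E}(\phi,K,\eta)$ be the expected excess error of the $k$-NN classifier after the reduction $\phi$, averaged over $K\leq k<2K$.

\begin{theorem}\label{t:class}
Let $1\leq m\leq d$ and $0<a\leq1/(600d)$. For all sufficiently large $n$,
\[\frac{c}{(\log n)^8}\,n^{-\frac4{4+2d-m}}\leq\inf_{(\phi,K)}\ \sup_{\eta\in\F_a}{\mathcal E}(\phi,K,\eta)\leq Cn^{-\frac4{4+2d-m}}.\]
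\end{theorem}

\begin{theorem}\label{t:single}
Replace the averages over $K\leq k<2K$ by the single value $k=K$. The upper bounds of Theorems \ref{t:main} and \ref{t:class} remain true. The lower bounds remain true as stated when $m=1$, and with $m+1$ in place of $m$ in the formulas when $2\leq m<d$.
\end{theorem}

\subsection{Remarks}

\begin{remark}
Up to logarithms, the sample size needed for accuracy $\e$ in Theorem \ref{t:main} is
\[n=\e^{-2-d/2}\cdot\left(\e^{-1/2}H^{-1/d}\right)^{d-m}.\]
The first factor is the sample size needed without a reduction. The expression in brackets is the price of one removed dimension.
\end{remark}

\begin{remark}
If $m<d$, the rate is worse than $n^{-2/(4+d)}$ by a power of $n$ throughout the range of $H$ in the theorem. The two rates meet at $H=n^{d/(d+4)}$. This is the metric entropy of $\F$ at the optimal accuracy, that is, the number of bits needed to write down the answer.
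\end{remark}

\begin{remark}
The lower bounds are proved by averaging over $\eta$ with respect to a distribution that does not depend on the candidates. They therefore also cover random reductions, and reductions built from an independent unlabelled sample of any size.
\end{remark}

\section{Barycentres of ranges\label{s:bary}}

In this section a {\em halfspace} may be open, closed, empty, or the whole space.

\begin{theorem}\label{t:bary}
Let $D_1,\ldots,D_N$ be halfspaces in $\R^m$, and let $v_1,\ldots,v_N\in\R^q$. For $u\in\R^m$ put $S(u)=\{i\colon u\in D_i\}$. For every $R\geq2$, the set
\[\Sigma=\left\{\frac1N\sum_{i\in S(u)}v_i\ \colon\ u\in\R^m,\ \ \frac1N\sum_{i\in S(u)}|v_i|^2\leq1\right\}\]
can be covered by $CR^m(\log R)^{2m}$ balls of radius $3/R$, where $C=C(m,q)$.
\end{theorem}

For bounded vectors $v_i$ this follows from Dudley's packing argument \cite{dudley}, which is our first step. The second step is a weighted form of the sampling method of Clarkson and Shor \cite{CS}. The third adapts Seidel's proof \cite{seidel} of the asymptotic upper bound theorem. The closest result known to us is the shallow packing lemma \cite{DEG}, which has no weights.

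\begin{proof}
Let $u_1,\ldots,u_P$ give points of $\Sigma$ at pairwise distances greater than $3/R$. It is enough to bound $P$. By the Cauchy--Schwarz inequality $\Sigma$ lies in the unit ball, so $P\leq(R+1)^q$.

Delete the indices with $|v_i|>R$, without changing the normalization $1/N$. This moves each of our points of $\Sigma$ by at most $1/R$. Give $D_i$ the {\em weight} $w_i$, the least power of two that is at least $\max\{1,|v_i|\}$. Then $1\leq w_i\leq2R$, and for $j\neq j'$
\begin{equation}\label{e:weights}
\sum_{i\in S(u_j)\triangle S(u_{j'})}w_i\geq\frac NR,\qquad\sum_{i\in S(u_j)}w_i^2\leq5N.
\end{equation}

{\em Step 1: an arrangement with many shallow vertices.} Put $L=2q\log(R+1)+3$. Form a random family $\mathcal A$ by taking, independently for each $i$, a Poisson number of copies of $D_i$ with mean $LRw_i/N$. Consider the following properties.
\begin{enumerate}
\item[(i)] Any two of the points $u_j$ are separated by a member of $\mathcal A$.
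\item[(ii)] The sum of the inverse weights of the members of $\mathcal A$ is at most $4LR$.
\item[(iii)] The total weight of the members containing $u_j$, averaged over $j$, is at most $20LR$.
\end{enumerate}
By (\ref{e:weights}), property (i) fails with probability at most $P^2e^{-L}\leq e^{-3}$. By Markov's inequality and (\ref{e:weights}), each of (ii) and (iii) fails with probability at most $1/4$. Fix a family with all three properties, and put $M=40LR$.

Discard the members that are empty or the whole space. Add $m+1$ halfspaces of weight one, the complement of whose union is a simplex containing all the $u_j$ in its interior. As there are only finitely many points $u_j$, we may move the halfspaces slightly, without changing which of these points they contain, so that they are open, their boundary hyperplanes are in general position, and no $u_j$ lies on a hyperplane. By (ii), at most $CLRw$ members have weight $w$.

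Call a vertex of this arrangement {\em shallow} if the members containing it have total weight at most $M$. By (i), the points $u_j$ lie in distinct bounded cells. By (iii), for at least half of these cells all vertices are shallow. A vertex belongs to $2^m$ cells. So there are at least $2^{-m-1}P$ shallow vertices.

{\em Step 2: a random polyhedron.} List the $m$ halfspaces defining a vertex by increasing weight, using a fixed order to resolve ties. The list $(\omega_1,\ldots,\omega_m)$ of their weights is the {\em type} of the vertex. There are at most $C(\log R)^m$ types. Fix one, and let $Z$ be the number of shallow vertices of this type.

Keep each member of $\mathcal A$ of weight $w$ independently with probability $w/(2M)$, and let $\Pi$ be the complement of the union of the kept halfspaces. The expected number of kept halfspaces of weight $w$ is at most $Cw^2$. A shallow vertex is a vertex of $\Pi$ if its $m$ defining halfspaces are kept and none of those containing it is kept. The latter event has probability at least $1/2$. Hence the number $Z'$ of vertices of $\Pi$ of our type satisfies
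\begin{equation}\label{e:cs}
\E Z'\geq\frac Z2\prod_{j=1}^m\frac{\omega_j}{2M}.
\end{equation}

{\em Step 3: counting its vertices.} Let $v$ be a vertex of $\Pi$, at which the constraints $\langle a_j,u\rangle\leq b_j$, $j=1,\ldots,m$, are tight. Expand a generic vector $e\in\R^m$, fixed once and for all, as $e=\sum\lambda_ja_j$ with all $\lambda_j\neq0$. Put $J=\{j\colon\lambda_j>0\}$. The identity
\[\langle e,u-v\rangle=\sum_j\lambda_j\left(\langle a_j,u\rangle-b_j\right)\]
shows that $v$ is the unique maximum of $\langle e,\cdot\rangle$ on the face of $\Pi$ where the constraints outside $J$ are tight. It is also the unique minimum on the face where the constraints in $J$ are tight. Thus, once $J$ is given, either of these two lists of constraints determines $v$. Counting the lists, and bounding a minimum by the geometric mean, we get
\[\E Z'\leq C\sum_{J\subseteq\{1,\ldots,m\}}\min\left\{\prod_{j\in J}\omega_j^2,\ \prod_{j\notin J}\omega_j^2\right\}\leq C\prod_{j=1}^m\omega_j.\]
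Together with (\ref{e:cs}), this gives $Z\leq CM^m$. Summing over the types, we obtain $P\leq CR^m(\log R)^{2m}$. \qed
\end{proof}

\section{Most neighbourhoods are unbalanced\label{s:unbalanced}}

Throughout this section we fix a candidate $(\phi,K)$ and a number $0<\theta<1$. The image measure $\nu=\phi_\ast\mu$ has no atoms, and nothing more is known about it.

\subsection{Separating the balls}

For $0<p<1$ and $u\in\R^m$, let $B_u$ be the smallest closed ball with centre $u$ and $\nu(B_u)\geq p$. Its interior has measure at most $p$. For $p=1$ put $B_u=\R^m$. We begin with a version of Stone's lemma (cf. \cite{DGL}, Chapter 11).

\begin{lemma}\label{l:stone}
For every $y\in\R^m$ we have $\nu\{u\colon y\in B_u\}\leq Cp$.
\end{lemma}

\begin{proof}
Cover $\R^m\setminus\{y\}$ by $C$ cones with apex $y$, each of angular diameter less than $\pi/3$. Suppose $y\in B_u$. All points $u'$ in the cone of $u$ with $|u'-y|\leq|u-y|$ lie in the interior of $B_u$, so they form a set of measure at most $p$. These sets are nested, and so each cone contributes at most $p$. \qed
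\end{proof}

The next lemma is a form of the separator theorem for neighbourhood systems \cite{MTTV}. The proof uses the random shell argument of \cite{SW}.

\begin{lemma}\label{l:sep}
There are finitely many disjoint Borel sets $U_j\subseteq\R^m$, and Borel sets $W_j\subseteq U_j$, such that $\nu(W_j)\leq Cp$, $\sum_j\nu(W_j)\geq1-\theta$, and $B_u\subseteq U_j$ for all $u\in W_j$.
\end{lemma}

\begin{proof}
We will choose a small $\tau<1$ and a large $T\geq1$. Start with $A=\R^m$, and repeat the following step as long as $\nu(A)>Tp$.

Since $\nu$ has no atoms, there is a closed ball $B(z,\rho)$ whose intersection with $A$ has measure at least $Tp$, while no ball of radius $\rho/2$ has this property. Then $\nu(A\cap B(z,3\rho))\leq CTp$. Draw $t$ uniformly from $[\rho,2\rho]$, and call $u\in A$ {\em cut} if $B_u$ meets the boundary of $B(z,t)$.

If $u$ is cut and $B_u$ has radius at least $\tau\rho$, then $B_u$ contains a point of a fixed $\tau\rho$-net of $B(z,4\rho)$. By Lemma \ref{l:stone}, such points $u$ have measure at most $C\tau^{-m}p$. A point with a smaller ball can be cut only if it lies in $B(z,3\rho)$, and then with probability at most $2\tau$. So for some $t$ the cut points have measure at most $C(\tau^{-m}+\tau T)p$. Choosing first $\tau$ and then $T$, we make this at most $\theta Tp$.

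Let $W_j$ be the set of uncut points of $A\cap B(z,t)$. Let $U_j$ be $B(z,t)$ with the balls of the earlier steps removed. Delete from $A$ the set $W_j$ and all cut points. For each point $u$ remaining in $A$, the ball $B_u$ misses $B(z,t)$. By induction, $B_u\subseteq U_j$ for $u\in W_j$.

Every step lowers $\nu(A)$ by at least $Tp$, so all the cut points together have measure at most $\theta$. When the process stops, take $A$ as the last set $W_j$, and the complement of all the chosen balls as the last set $U_j$. \qed
\end{proof}

From now on $p=\min\{1,C_0K/n\}$, where $C_0=C_0(\theta)$ is large. Let $G\subseteq\I^d$ be the set of queries $x$ for which $B_{\phi(x)}$ contains at least $2K$ of the points $\phi(X_i)$. Thus
\begin{equation}\label{e:inside}
\phi(X_i)\in B_{\phi(x)}\quad\mbox{whenever }x\in G,\ k<2K,\ i\in N_k(x).
\end{equation}

\begin{lemma}\label{l:G}
With probability at least $1-e^{-cn}$ we have $\mu(G)\geq1-\theta$.
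\end{lemma}

\begin{proof}
If $p=1$, then $G=\I^d$. Otherwise, the number $n_u$ of points $\phi(X_i)$ in $B_u$ is binomial with mean at least $C_0K$. Put
\[F=\int\left(1-\frac{n_u}{4K}\right)_+d\nu(u).\]
Then $1-\mu(G)\leq2F$. By Chebyshev's inequality, $\E F\leq\theta/4$ if $C_0$ is large. By Lemma \ref{l:stone}, moving one datapoint changes $F$ by at most $Cp/K\leq C/n$. Now apply McDiarmid's inequality. \qed
\end{proof}

\subsection{Balanced neighbourhoods}

Fix a scale $s>0$. For $z\in\R^d$ write $[z]=z$ if $|z|\leq s$, and $[z]=0$ otherwise. Define the {\em spread} and the {\em drift} of a neighbourhood, both measured in the original domain, by
\[V(x,k)=\frac1k\sum_{i\in N_k(x)}\min\{|X_i-x|^2,s^2\},\qquad\Delta(x,k)=\frac1k\sum_{i\in N_k(x)}[X_i-x].\]
Given $h>0$, call the pair $(x,k)$ {\em balanced} if $V(x,k)\leq h^2$ and $|\Delta(x,k)|\leq h^2/s$. Let $\bar\mu$ be the product of $\mu$ and the uniform distribution on $\{K,\ldots,2K-1\}$.

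\begin{theorem}\label{t:unbalanced}
There is $C_1=C_1(d,\theta)$ with the following property. Suppose that $h\leq s/C_1$ and
\begin{equation}\label{e:large}
\frac Kn\geq C_1\,h^m\left(\frac{h^2}s\right)^{d-m}\left(\log\frac sh\right)^{2m}.
\end{equation}
Then for every sample with $\mu(G)\geq1-\theta$, the balanced pairs have $\bar\mu$-measure at most $5\theta$.
\end{theorem}

\begin{proof}
Put $A=\sqrt{2/\theta}$. We may assume $C_1\geq2A$, so that $Ah\leq s/2$. Call an index $j$ from Lemma \ref{l:sep} {\em crowded} if $U_j$ contains more than $\Lambda K$ of the points $\phi(X_i)$. There are at most $n/(\Lambda K)$ crowded indices. For a suitable constant $\Lambda$, the corresponding sets $W_j$ therefore have total measure at most $\theta$.

Say that a balanced pair $(x,k)$ is {\em retained} if $x\in G$, the point $\phi(x)$ lies in some $W_j$ with $j$ not crowded, and the $k$-th neighbour of $x$ is within $Ah$ of $x$. The first two conditions exclude measure at most $3\theta$. For the third, fix $x$ and take the largest $k<2K$ for which $(x,k)$ is balanced. At most $2K/A^2=\theta K$ of these $k$ neighbours are farther than $Ah$ from $x$. So the third condition excludes measure at most $\theta$, and it remains to bound the measure of the retained pairs by $\theta$.

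For $1\leq l\leq n$, let $G_l$ be the set of $x$ such that $X_l$ is the $k$-th neighbour of $x$ for some retained pair $(x,k)$. The value of $k$ is determined by $x$ and $l$. Hence the retained pairs have measure $K^{-1}\sum_l\mu(G_l)$. In view of (\ref{e:large}), it suffices to prove that
\begin{equation}\label{e:Gl}
\mu(G_l)\leq Ch^m(h^2/s)^{d-m}\left(\log(s/h)\right)^{2m},
\end{equation}
with $C$ independent of $C_1$.

Assume $G_l\neq\emptyset$. Let $U_j$ be the set containing $\phi(X_l)$, and put $I=\{i\colon\phi(X_i)\in U_j\}$ and $N=|I|$. The sets $U_j$ are disjoint. So by (\ref{e:inside}), every $x\in G_l$ has $\phi(x)\in W_j$ and $N_k(x)\subseteq I$. In particular $K\leq k\leq N\leq\Lambda K$.

For $i\in I$, let $D_i$ be the set of points $u\in\R^m$ from which the datapoint $i$ is ranked no later than the datapoint $l$. It is a halfspace, and
\begin{equation}\label{e:range}
N_k(x)=\{i\in I\colon\phi(x)\in D_i\}\qquad\mbox{for }x\in G_l.
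\end{equation}
Put
\[v_i=(3+2A^2)^{-1/2}\left(1,\ h^{-1}[X_i-X_l]\right)\in\R^{1+d}.\]
For $x\in G_l$ we have $|[X_i-X_l]|\leq\min\{|X_i-x|,s\}+Ah$. The bound on the spread then gives $N^{-1}\sum_{i\in N_k(x)}|v_i|^2\leq1$.

Apply Theorem \ref{t:bary} with $R=s/h$. The vectors $N^{-1}\sum_{i\in N_k(x)}v_i$, $x\in G_l$, lie in $CR^m(\log R)^{2m}$ balls of radius $3/R$. They have norm at most one, and their first coordinate is at least $c$. Dividing by this coordinate and multiplying by $h$, we find that the vectors
\[\beta(x)=\frac1k\sum_{i\in N_k(x)}[X_i-X_l],\qquad x\in G_l,\]
lie in the same number of sets of diameter $Ch/R=Ch^2/s$.

Finally, $\beta(x)$ almost determines $x$. If $|X_i-x|\leq s/2$, then
\[[X_i-X_l]=[X_i-x]+(x-X_l).\]
The other neighbours make up a proportion at most $4h^2/s^2$, and for them the two sides differ by at most $3s$. Using the bound on the drift, we get $|\beta(x)-(x-X_l)|\leq13h^2/s$. Thus $G_l$ is covered by $CR^m(\log R)^{2m}$ sets of diameter $Ch^2/s$, and (\ref{e:Gl}) follows. \qed
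\end{proof}

\section{The lower bounds\label{s:lower}}

In both of the following proofs we choose $\theta$ and $s$, and then define $h$ by
\begin{equation}\label{e:h}
C_1\,n\,h^4\cdot h^m(h^2/s)^{d-m}(\log n)^{2m}=1.
\end{equation}
Equivalently, $(s/h)^{4+2d-m}=C_1ns^{4+d}(\log n)^{2m}$. In both cases $ns^{4+d}$ will be at least a positive power of $n$, and $s\leq\sqrt d$. So for large $n$ we have $n^c\leq s/h\leq n$, and Theorem \ref{t:unbalanced} applies to every candidate with $K\geq h^{-4}$.

\subsection{Proof of the lower bound in Theorem \ref{t:main}}

Let $\omega$ be the volume of a ball of radius $1/8$ in $\R^d$, and put $\theta=\omega/12$. Let $1/s=\lceil(C_2H)^{1/d}\rceil$, where the constant $C_2\geq1$ will be chosen last.

{\em A random regression function.} Fix a smooth function $\chi\colon\R^d\to[0,1]$ which equals $1$ for $|z|\leq1/4$ and $0$ for $|z|\geq1/2$. Put $\psi_0(z)=\chi(z)(1-|z|^2)$, and $\psi_j(z)=\chi(z)z_j$ for $1\leq j\leq d$. Divide $\I^d$ into cubes $Q$ of side $s$ with centres $o_Q$, and set
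\[\psi_{Q,j}(x)=s^2\psi_j\left(\frac{x-o_Q}s\right),\qquad\eta_\xi=\frac12+\kappa\sum_{Q}\sum_{j=0}^d\xi_{Q,j}\psi_{Q,j}.\]
Here the $\xi_{Q,j}$ are independent random signs, independent of the $X_i$. For a small constant $\kappa$, every $\eta_\xi$ belongs to $\F$ and takes values in $[1/4,3/4]$.

Fix a candidate $(\phi,K)$, and datapoints with $\mu(G)\geq1-\theta$. Given $\xi$, the bias of $\hat\eta_{\phi,k}(x)$ equals $\kappa\langle\xi,b(x,k)\rangle$, where
\[b_{Q,j}(x,k)=\frac1k\sum_{i\in N_k(x)}\psi_{Q,j}(X_i)-\psi_{Q,j}(x).\]

{\em The bias detects unbalanced pairs.} Call $x\in Q$ {\em central} if the point $z^0=(x-o_Q)/s$ satisfies $|z^0|\leq1/8$. For such $x$ put $\alpha(x,k)=\sum_j|b_{Q,j}(x,k)|$. We claim that
\begin{equation}\label{e:alpha}
V\leq\alpha,\qquad s|\Delta|\leq C\alpha,\qquad\sum_{Q',j}|b_{Q',j}|\leq C\alpha,
\end{equation}
where the last sum runs over all cubes. Indeed, the function
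\[\psi(z)=\psi_0(z)+2\sum_{j=1}^dz^0_j\psi_j(z)=\chi(z)\left(1+|z^0|^2-|z-z^0|^2\right)\]
satisfies $\psi(z^0)-\psi(z)\geq\min\{|z-z^0|^2,1\}$ for all $z\in\R^d$. Averaging over the neighbours gives the first inequality. For $j\geq1$, the expression $\psi_{Q,j}(y)-\psi_{Q,j}(x)-s[y-x]_j$ vanishes when $|y-x|\leq s/8$, and is at most $2s^2$ in absolute value otherwise. Hence $|b_{Q,j}-s\Delta_j|\leq128V$, which gives the second inequality. The neighbours outside $Q$ make up a proportion at most $CV/s^2$, and $\sum_{Q',j}|\psi_{Q',j}|\leq Cs^2$ everywhere. This gives the third.

{\em The bias is large for nearly all signs.} Suppose $K\geq h^{-4}$. Let $E$ be the set of pairs $(x,k)$ that are not balanced and have $x$ central and in $G$. By Theorem \ref{t:unbalanced}, $\bar\mu(E)\geq\omega-6\theta=\omega/2$. By (\ref{e:alpha}), $\alpha\geq ch^2$ on $E$. Put
\[F(\xi)=\int_E\frac{|\langle\xi,b\rangle|}\alpha\,d\bar\mu,\qquad\lambda_Q=\int_E\frac{\sum_j|b_{Q,j}|}\alpha\,d\bar\mu.\]
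By (\ref{e:alpha}), $\sum_Q\lambda_Q\leq C_3$ for a constant $C_3$. Call $Q$ {\em heavy} if $\lambda_Q>4C_3s^d/\omega$. The heavy cubes have total volume at most $\omega/4$.

Condition on the signs of the heavy cubes. If $(x,k)\in E$ and $x$ lies in a cube $Q$ that is not heavy, then $\E|\langle\xi,b\rangle|\geq\max_j|b_{Q,j}|\geq\alpha/(d+1)$. So $\E F\geq\omega/(4d+4)$. Changing the signs of one cube $Q$ changes $F$ by at most $2\lambda_Q$, and the sum of $\lambda_Q^2$ over the cubes that are not heavy is at most $Cs^d$. By McDiarmid's inequality, with probability at least $1-\exp(-cs^{-d})$ we have $F\geq c$, and therefore
\begin{equation}\label{e:bias}
\int_{x\in G}\kappa|\langle\xi,b\rangle|\,d\bar\mu\geq ch^2.
\end{equation}

{\em The labels cannot hide it.} Now fix $\xi$ as well, and put
\[L_G=\int_{x\in G}|\hat\eta_{\phi,k}-\eta_\xi|\,d\bar\mu\leq L(\phi,K).\]
If $K<h^{-4}$, or if (\ref{e:bias}) holds, then Lemma \ref{l:noise} gives $\E L_G\geq ch^2$. By (\ref{e:inside}) and Lemma \ref{l:stone}, changing one label changes $L_G$ by at most $Cp/K\leq C/n$. So $L_G\geq ch^2$, with a smaller $c$, except with probability $\exp(-cnh^4)$.

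Taking Lemma \ref{l:G} into account, we have shown that every candidate satisfies
\[P\left(L(\phi,K)<ch^2\right)\leq e^{-cn}+e^{-cs^{-d}}+e^{-cnh^4},\]
where $c$ does not depend on $C_2$. Choose $C_2$ so that the middle term is at most $e^{-H}/6$. By (\ref{e:h}),
\[nh^4s^d=\frac{(s/h)^{2d-m}}{C_1(\log n)^{2m}}\to\infty,\]
so the other two terms are smaller still when $n$ is large. Thus, if $|\Phi|\leq e^H$, then with probability at least $1/2$ all candidates in $\Phi$ have loss at least $ch^2$. For some value of $\xi$ we therefore have $\E\min_\Phi L\geq ch^2/2$. Finally, (\ref{e:h}) gives
\[h^2\geq c\,\e\,(\log n)^{-4m/(4+2d-m)}\geq c\,\e\,(\log n)^{-4}.\]
\qed

\subsection{Proof of the lower bound in Theorem \ref{t:class}}

Here it is enough to consider problems whose Bayes classifier is a ball. Let $o$ be the centre of the cube, let $\kappa=1/(4d)$, and put
\[\eta_{z,\rho}(x)=\frac12+\kappa\left(\rho-|x-z|^2\right),\qquad|z-o|\leq0.01,\quad0.01\leq\rho\leq0.16.\]
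These functions belong to $\F_a$ and take values in $[1/4,3/4]$. Draw $(z,\rho)$ uniformly from the indicated range. Let $T=\{x\colon0.2\leq|x-o|\leq0.3\}$ and $\theta=\mu(T)/10$. Take $s=\sqrt d$, so that the truncations in $V$ and $\Delta$ have no effect.

Fix the datapoints, $x\in T$, $k$ and $z$. As $\rho$ varies, the number $t=\rho-|x-z|^2$ runs over an interval containing $[-1/40,1/40]$. We have $\eta_{z,\rho}(x)-1/2=\kappa t$, whereas the conditional mean of $\hat\eta_{\phi,k}(x)-1/2$ is $\kappa(t-\beta)$, with
\[\beta=2\langle x-z,\Delta(x,k)\rangle+V(x,k).\]
Suppose $\beta\geq0$; the other case is symmetric. If $0<t<\beta+1/(16\sqrt k)$, then by Lemma \ref{l:noise} the vote at $x$ disagrees with the Bayes classifier with probability at least $1/48$, at a cost of $2\kappa t$. After averaging over $\rho$, the expected cost at $x$ is at least $c\min\{1,\beta^2+1/k\}$.

Now $\beta$ is an affine function of $z$, with gradient $-2\Delta$ and with value at least $V-|\Delta|$ at $z=o$. So the maximum of $|\beta|$ on the ball $|z-o|\leq0.01$ is at least $c(|\Delta|+V)$. On a fixed proportion of this ball, $|\beta|$ is at least half of its maximum. Consequently the average of ${\mathcal E}(\phi,K,\eta_{z,\rho})$ is at least
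\[c\,\E\int_{x\in T}\min\left\{1,\ |\Delta|^2+V^2+1/k\right\}d\bar\mu.\]
If $K<h^{-4}$, this is at least $ch^4$. The same is true if $K\geq h^{-4}$, by Lemma \ref{l:G} and Theorem \ref{t:unbalanced}. By (\ref{e:h}), $h^4\geq cn^{-4/(4+2d-m)}(\log n)^{-8}$. \qed

\subsection{Proof of the lower bounds in Theorem \ref{t:single}}

The averaging over $k$ was used only in Theorem \ref{t:unbalanced}, so it is enough to prove that theorem for $k=K$, with $m$ changed as stated. Drop the third condition from the definition of a retained pair. Let $G_l$ now consist of the retained $x$ with $l\in N_K(x)$ and $|X_l-x|\leq Ah$. Every retained $x$ belongs to at least $K/2$ of these sets. The retained queries thus have measure at most $(2/K)\sum_l\mu(G_l)$. The proof of (\ref{e:Gl}) goes through once we have a substitute for (\ref{e:range}).

If $m=1$, the points $\phi(X_i)$ are almost surely distinct. The neighbourhood is a window of $K$ consecutive points, which moves monotonically with $u=\phi(x)$. Suppose it contains $\phi(X_l)$. A point to the left of $\phi(X_l)$ is in the window if and only if the left end of the window has not passed it. This condition defines a half-line of values of $u$, and similarly on the right. So (\ref{e:range}) holds with halfspaces in $\R$.

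For general $m$ and $\delta>0$, consider the halfspaces
\[D_i^\delta=\left\{(u,t)\in\R^{m+1}\colon|\phi(X_i)|^2-2\langle u,\phi(X_i)\rangle+\delta i\leq t\right\}.\]
For each $x$ and all sufficiently small $\delta$, there is $t$ such that $N_K(x)=\{i\colon(\phi(x),t)\in D_i^\delta\}$. The part of $G_l$ for which a given $\delta$ is small enough therefore satisfies (\ref{e:Gl}) with $m+1$ in place of $m$, and with a constant independent of $\delta$. Let $\delta\to0$. \qed

\section{An optimal reduction\label{s:upper}}

With a single candidate, the construction is simple. We cut the cube into $m$-dimensional slabs of thickness about $h^2$, and lay them side by side in $\R^m$. If the gradient of $\eta$ is known to within $s$, we can choose the thin directions along which $\eta$ is nearly constant, and the thickness may be increased to $h^2/s$. All estimates below hold for each $K\leq k<2K$ separately, so they also give the upper bounds in Theorem \ref{t:single}.

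\subsection{The family}

By the theorem of Kolmogorov and Tikhomirov \cite{KT}, for $0<s\leq1$ the class $\F$ has an $s^2$-net ${\mathcal G}_s\subseteq\F$ in the uniform norm with $\log|{\mathcal G}_s|\leq C_4s^{-d}$. Taking difference quotients with step $s/2$, we see that for each $\eta\in\F$ there is $g\in{\mathcal G}_s$ with
\begin{equation}\label{e:pilot}
|\nabla\eta-\nabla g|\leq Cs\quad\mbox{everywhere}.
\end{equation}
Let $s<1$ be the smallest power of two with $C_4s^{-d}\leq H$. If there is none, or if $H=1$, put $s=1$ and ${\mathcal G}_1=\{0\}$; then (\ref{e:pilot}) still holds. In all cases $s$ is of order $H^{-1/d}$.

In this section we define $h$ by $nh^4\cdot h^m(h^2/s)^{d-m}=1$. Then $h^2\leq C\e$ and $h/s\to0$. Put $K=\lceil h^{-4}\rceil$, and let $b$ be the power of two with $h^2/s\leq b<2h^2/s$. We construct one candidate $(\phi,K)$ for each $g\in{\mathcal G}_s$.

Starting from $\I^d$, subdivide a dyadic cube $Q$ of side $\ell$ as long as $\ell>s$ and $|\nabla g|<2d\ell$ at its centre. On each cube of the resulting partition, both $|\nabla g|$ and $|\nabla\eta|$ are at most $C\ell$. For $Q=\I^d$ this is clear, and otherwise it follows from (\ref{e:pilot}) and the fact that the parent was subdivided.

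We introduce coordinates $\Psi$ on each such cube $Q$. If $\ell=s$, let $\Psi$ be the identity. If $\ell>s$, one partial derivative of $g$ is at least $\ell$ in absolute value throughout $Q$. Renumber the coordinates on $Q$ so that it is the first, and put
\[\Psi(x)=\left(g(x)/\ell,\ x_2,\ldots,x_d\right).\]
In both cases $\Psi$ is bi-Lipschitz on $Q$ with constant $C$, and the second derivatives of $\Psi$ and $\Psi^{-1}$ are at most $C/\ell$. Write $\Psi=(u,t)\in\R^m\times\R^{d-m}$. Let $f=\eta\circ\Psi^{-1}$, and let $\varrho$ be the density of $\mu$ in the new coordinates. By the chain rule,
\begin{equation}\label{e:chart}
c\leq\varrho\leq C,\quad|\nabla\varrho|\leq\frac C\ell,\quad|\nabla f|\leq C\ell,\quad\Vert\nabla^2f\Vert\leq C,\quad|\nabla_tf|\leq Cs.
\end{equation}
For $\ell>s$, the last inequality comes from (\ref{e:pilot}), because $g\circ\Psi^{-1}=\ell u_1$ does not depend on $t$.

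Cut $Q$ into {\em slabs} $\{x\in Q\colon t(x)\in T\}$, where $T$ runs over the dyadic cubes of side $b$ in $\R^{d-m}$. On each slab let $\phi_0(x)$ be a translate of $u(x)$. Choose the translations so that the images of distinct slabs are at distance at least one.

The map $\phi_0$ is not injective, but this is easily corrected. Fix a Borel injection $\iota\colon\I^d\to[0,1)^m$, and put
\[\phi_\delta=\delta\left(\lfloor\phi_0/\delta\rfloor+\iota\right),\]
where integer parts are taken coordinatewise. These are Borel injections, and they converge uniformly to $\phi_0$ as $\delta\to0$. The image of $\mu$ under $\phi_0$ has a density, so distance ties have probability zero. Hence the probability that $\phi_\delta$ and $\phi_0$ rank the datapoints differently for a random query tends to zero. This probability does not involve $\eta$. It is therefore enough to prove the bounds for $\phi_0$.

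\subsection{Proof of the upper bounds}

Let $g$ satisfy (\ref{e:pilot}). Fix a query $x$ in a slab $S$ of a cube $Q$ of side $\ell$, and let $r$ be the distance from $\phi_0(x)$ to the image of its $(k+1)$-th neighbour.

The points of $S$ whose first $m$ coordinates differ from those of $x$ by at most $8h$ have measure at least $(8h)^mb^{d-m}\geq4K/n$. They are mapped to within $Ch$ of $\phi_0(x)$. By Chernoff's bound, $r\leq Ch$ except with probability $e^{-K/2}$.

Condition on such a value of $r$. The $k$ neighbours, taken in random order, are independent and uniformly distributed on
\[D=\{y\colon|\phi_0(y)-\phi_0(x)|<r\}\subseteq S\cap B(x,Ch).\]
So $\hat\eta_{\phi_0,k}(x)$ is the average of $k$ independent Bernoulli variables whose parameter $\eta_D$ is the mean of $\eta$ on $D$. Since $|\nabla\eta|\leq C\ell$ on $Q$, we have
\begin{equation}\label{e:crude}
|\eta_D-\eta(x)|\leq C\ell h.
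\end{equation}

Now suppose that $x$ is at distance more than $C_5h$ from the boundary of $Q$, where $C_5$ is large. Write $\Psi(x)=(u_0,t_0)$. Then $\Psi(D)$ is the product of the ball $\{|u-u_0|<r\}$ and the cube $T$. For fixed $t$, the function $\varrho(u_0,t)\langle\nabla_uf(u_0,t),u-u_0\rangle$ has integral zero over the ball. By (\ref{e:chart}), it differs from $\varrho(u,t)(f(u,t)-f(u_0,t))$ by at most $Cr^2$. Moreover, $|f(u_0,t)-f(u_0,t_0)|\leq Csb\leq Ch^2$. For such $x$ we conclude that
\begin{equation}\label{e:fine}
|\eta_D-\eta(x)|\leq Ch^2.
\end{equation}

The remaining queries occupy a proportion at most $Ch/\ell$ of $Q$. By (\ref{e:crude}) and (\ref{e:fine}),
\[\E\int_Q|\hat\eta_{\phi_0,k}-\eta|\,d\mu\leq C\left(h^2+\frac h\ell\cdot\ell h+K^{-1/2}+e^{-K/2}\right)\mu(Q)\leq Ch^2\mu(Q).\]
Summing over $Q$ completes the proof of Theorem \ref{t:main}.

For Theorem \ref{t:class} take $s=1$ and $g=0$, so that $Q=\I^d$. Every $\eta\in\F_a$ satisfies
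\begin{equation}\label{e:margin}
\mu\{|\eta-1/2|\leq v\}\leq Cv\qquad\mbox{for all }v>0.
\end{equation}
Indeed, on a cube of side $ca$ that meets the set $\{|\eta-1/2|\leq a/2\}$, one partial derivative of $\eta$ is at least $ca$ in absolute value throughout.

Within $C_5h$ of the boundary of $\I^d$ we have $|\eta-1/2|\geq a/2$. By (\ref{e:crude}) and Hoeffding's inequality, the vote there is wrong with probability at most $2e^{-cK}$. At any other point, by (\ref{e:fine}), it is wrong with probability at most
\[\exp\left(-2K\left(|\eta(x)-1/2|-Ch^2\right)_+^2\right)+e^{-K/2}.\]
Multiply by $|2\eta-1|$ and integrate, using (\ref{e:margin}) and $K\geq h^{-4}$. The result is at most $Ch^4=Cn^{-4/(4+2d-m)}$. \qed

\begin{remark}
An oracle is not needed to select the candidate. Any $g$ satisfying (\ref{e:pilot}) will do. Since $s$ exceeds $n^{-1/(d+4)}$ by a power of $n$, such a $g$ can be found from a second sample of size $n$, by a local polynomial estimate of the gradient \cite{stone82}.
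\end{remark}

\section{Reductions in high dimensions\label{s:high}}

So far the dimension has been fixed. When $d\to\infty$, a much simpler count already shows that the cost of a reduction can be exponential in the factor $d/m$.

\begin{proposition}
Let the datapoints be uniform on the unit sphere of $\R^d$, $d\geq3$, and let the labels be given, without noise, by a hemisphere.
\begin{enumerate}
\item[(i)] For $n\geq8$, the Euclidean $k$-NN classifier with $k=\lfloor n/4\rfloor$ has expected error at most $C\sqrt{d/n}$, where $C$ is an absolute constant.
\item[(ii)] For every Borel map of the sphere into $\R^m$ and every $k$, there is a hemisphere for which the $k$-NN classifier, applied after this map, has expected error at least
\[\frac12-\sqrt{\frac{(m+1)\log n}{2d}}.\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $w$ be the pole of the hemisphere, and let $\alpha\geq|\langle x,w\rangle|$ be the angle between the query $x$ and the equator. Given the distance to the $(k+1)$-th neighbour, the $k$ neighbours are independent and uniform in a cap centred at $x$. Except with probability $e^{-cn}$, this cap is at most half of the sphere.

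Project a neighbour to the plane spanned by $x$ and $w$. Given the length of the projection, its direction is uniform in an arc centred at $x$ of length at most $\pi$. So it has the correct label with probability at least $1/2+\alpha/\pi$, and the vote is wrong with probability at most $\exp(-2k\alpha^2/\pi^2)$. The density of $\langle x,w\rangle$ is at most $\sqrt d$, and integration gives the claim.

(ii) Fix the datapoints. As in (\ref{e:range}), the set $N_k(x)$ is determined by the index of the $k$-th neighbour and by the position of $\phi(x)$ relative to $n-1$ halfspaces. So it takes at most $n\sum_{j\leq m}\binom{n-1}j\leq n^{m+1}$ values. The same bound holds for the vector of predictions made at $x$ for the $d$ coordinate hemispheres.

The vector of true labels is uniform in $\{0,1\}^d$. By Hoeffding's lemma and the maximal inequality for sub-gaussian variables, the expected proportion of coordinates in which it agrees with the nearest of $n^{m+1}$ given vectors is at most $1/2+\sqrt{(m+1)\log n/(2d)}$. Hence one of the $d$ hemispheres has the required error. \qed
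\end{proof}

Thus error $1/4$ is reached with $O(d)$ datapoints in the original domain, while after any reduction it takes at least $\exp(d/(8m+8))$ of them.

\section{Discussion}

Consistency does not distinguish between Euclidean spaces, and neither do the rates for Lipschitz problems. Two derivatives distinguish all of them. For the $k$-NN rule, the dimension of a Euclidean space is the number of directions in which the neighbourhoods can be kept centred at the query. This description does not mention continuity, and no Borel isomorphism can get round it. It is worth noting that for $m=0$ and $H=1$ our formula gives $n^{-1/(2+d)}$, the rate of the histogram rule. In \cite{pestov} this rule is interpreted as a reduction to the Cantor set, whose dimension is indeed zero.

The first two proposals of \cite{pestov} are thereby settled at the level of exponents, in the classical smooth setting. The dimension cannot be lowered at no cost, and capacity compensates for the loss at the rate given by Theorem \ref{t:main}.

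Several questions remain open. We do not know whether the logarithmic factors are needed. For a single value of $k$ and $m\geq2$, our bounds differ by one dimension. Counting the sets $N_k(x)$ for one $k$ is an instance of the $k$-set problem (\cite{matousek}, Chapter 11), which suggests that this gap may be hard to close for large $m$. Our optimal reduction depends on $n$, and a reduction fixed for all sample sizes may have to pay more. We have determined the effect of capacity for the estimation of $\eta$, but not for the excess classification error.

Finally, the lower bound uses the fact that Euclidean bisectors are hyperplanes. One may replace $\R^m$ by an arbitrary metric space, and define the dimension of that space to be the value of $m$ which fits the best attainable exponent. It would be interesting to know whether every $m$-dimensional normed space has dimension $m$ in this sense.

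\end{document}
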